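# No Polynomial-Size Transformer of Constant Depth Can Compose Rotations to Arbitrary Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove unconditional superpolynomial lower bounds for transformers of any constant depth on real-valued tokens. The task is to multiply $n$ unit quaternions, that is, to compose $n$ rotations of space. A linear recurrence with a four-dimensional state does this exactly. An $L$-layer transformer that does it to arbitrary accuracy needs width $n^{(\log n)^{c_L}}$, where $c_L>0$, and so does one that only decides a sign of the product. The bound allows unmasked softmax attention, arbitrary positional encodings, infinite precision, unbounded weights, and any activations definable in an o-minimal structure. If the token-wise maps are arbitrary definable functions, polynomial width is still necessary. For standard activations and at most exponentially large weights, the superpolynomial bound already holds at error $n^{-\log n}$ on random inputs. The method also covers diagonal state-space layers and in-context least squares.

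## 1 Introduction

Transformers, diagonal state-space models and their hybrids move information along a sequence in different ways, yet all are believed to fail at *state tracking*: composing a long sequence of non-commuting updates. The evidence is a series of simulations by threshold circuits [MS23, LAG+23, MPS24], and it has motivated new recurrent architectures [GSZ+25]. These simulations become lower bounds only under the conjecture $\mathsf{TC}^0\ne\mathsf{NC}^1$.

Unconditional results have been confined to weaker models and smaller sizes. To our knowledge, no superpolynomial lower bound is known for multi-layer softmax transformers with unrestricted real weights on any task that a small linear recurrence solves.

> *Can one prove, with no unproved assumption, that polynomial-size transformers of constant depth fail at state tracking?*

We show that one can when the tokens are real vectors. The task is the word problem of the group of unit quaternions, the double cover of $SO(3)$. It is the continuous counterpart of the usual benchmark group $A_5\subset SO(3)$. We treat classification (Theorem 3.1) and regression (Theorem 3.2) for all definable gates and all real weights. We then give explicit error bounds for standard gates (Theorem 3.3).

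**Takeaways.** The target is bounded, multilinear and 1-Lipschitz in each token. Its commutative analogue is computed to exponential accuracy at depth two (Proposition 4.5), so high accuracy is not itself the obstacle. The obstacle is the rank of a matrix of mixed derivatives. This rank is small for shallow networks and full for products of rotations, and o-minimality prevents large weights from hiding the difference.

## 2 Background and Preliminaries

Communication complexity gives polynomial lower bounds for one attention layer [SHT23]. Chen, Peng and Wu [CPW24] proved polynomial bounds at every constant depth, for causally masked transformers of finite precision. For unmasked multi-layer models, [SHT23] conjectured a polynomial bound for a triple-detection task, and [SHT24] proved bounds conditional on a conjecture about parallel computation. At infinite precision, VC dimension has been used for one layer [Koz24] and for several layers [DYZ+26].

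Our tools come from a different line of work. Taylor expansion has been used to compare smooth networks with polynomial ones [RT18], and to remove exponential gates in polynomial lower bounds for evaluating transformers [SXYY26]. Counting pieces along lines separates depths for semi-algebraic gates [Tel16]. Our rank measure, its induction and the hard polynomial are those of Limaye, Srinivasan and Tavenas [LST21], who built on [NW97]. We reprove what we need from them. Our contribution is to transfer this algebraic obstruction to approximation and classification by non-polynomial, possibly discontinuous networks, uniformly over their weights.

### 2.1 Notation and Terminology

Logarithms are in base 2. We write $\mathbb S^3$ for the unit quaternions and $\mathbf i,\mathbf j,\mathbf k$ for the imaginary units. The target is
$$\Pi_n(x)=x_1x_2\cdots x_n,\qquad x\in(\mathbb S^3)^n,$$
and $X$ is uniformly distributed on $(\mathbb S^3)^n$.

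Let the variables $y\in\mathbb R^N$ be split into $D$ blocks of at most $2^\kappa$ variables, each block labelled *row* or *column*. For $S\subseteq[D]$, let $\partial_Sg$ be the tensor of mixed partial derivatives of $g$ that use one variable from each block in $S$. The labels turn this tensor into a matrix. We write $M_g(y)$ for the matrix with $S=[D]$, and $\sigma_{\min}$ for the smallest singular value.

**Definition 2.1 (Deficient Function).** A function $g$ is *deficient* if, for almost every $y$, it is $C^D$ near $y$ and $M_g(y)$ does not have full rank.

### 2.2 Background in Tame Geometry: O-Minimality

A *structure* on the real field is a collection of subsets of the spaces $\mathbb R^p$. It contains the semi-algebraic sets and is closed under Boolean operations, products and projections. Its sets, and the maps whose graphs belong to it, are called *definable*. It is *o-minimal* if each definable subset of $\mathbb R$ has finitely many connected components. A family $(g_\lambda)$ is definable if $(\lambda,y)\mapsto g_\lambda(y)$ is.

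Every o-minimal structure extends to one containing $\exp$ and $\operatorname{erf}$ [Spe99], so we assume that both are definable. Appendix A.1 lists the facts we use.

### 2.3 Definable Networks of Bounded Depth

**Definition 2.2 (Network).** A *network* is an ordered list of gates. Each gate applies a real-valued function $\varphi$ to at most $r$ affine combinations of the inputs and earlier gates. The outputs are further affine combinations. The *size* $s$ is the number of gates, the *arity* is $r$, and the *depth* $\Delta$ is the length of the longest chain of gates.

Affine combinations are free and have unbounded fan-in. The parameter $\theta$ collects their coefficients and any internal parameters of the functions $\varphi$. The remaining data form the *architecture*.

**Assumption 2.3 (Definable Gates).** All functions $\varphi$ are definable, jointly in their arguments and internal parameters, in one o-minimal structure.

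The output $f_\theta(x)$ is then jointly definable in $(x,\theta)$ [KCS+26, Proposition 2.5]. We do not assume continuity.

**The Key Insight: Definable Approximation Cannot Increase Rank.** In general, closeness of two functions says nothing about their derivatives. In a definable family the number of oscillations is uniformly bounded, so derivatives must also be close at most points. This principle is familiar from tame geometry [YC04].

**Proposition 2.4 (Deficient Families Stay Away from Full Rank).** *Let $y$ be uniform on a cube $Q\subset\mathbb R^N$, and let $(g_\lambda)$ and $(F_\lambda)$ be definable families. Suppose that every $g_\lambda$ is deficient, and that every $F_\lambda$ is $C^D$ with $\sigma_{\min}(M_{F_\lambda})\ge\sigma>0$ on $Q$. Then there is $C$ such that, for all $\lambda$ and $\varepsilon>0$,*
$$\mathbb P\big(|g_\lambda(y)-F_\lambda(y)|\le\varepsilon\big)\le C\varepsilon^{1/D}.$$

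## 3 Main Lower Bounds

Call an architecture on sequences of length $n$ *small* if it satisfies Assumption 2.3 and one of the following conditions.

- **(S1)** $\Delta\le\frac12\log\log\log n$, $\ r\le\log n$, and $s\le n^{\lambda}$ with $\lambda=(\log n)^{2^{-\Delta-5}}$. Here $n$ exceeds an absolute constant.
- **(S2)** $s\le n^a$ and $r\le n^{c}$. Here $a\ge1$ is arbitrary, $c=c(\Delta,a)>0$ is fixed in Lemma B.2, and $n\ge n_0(\Delta,a)$.

The first result concerns a single bit of the product.

**Theorem 3.1 (Classification Case).** *Every small architecture with scalar output satisfies*
$$\inf_\theta\ \mathbb P\Big(\mathbf 1[f_\theta(X)>0]\ne\mathbf 1[\operatorname{Re}\Pi_n(X)>0]\Big)>0 .$$

The infimum ranges over all real parameters. The theorem therefore also excludes constructions that become correct as weights tend to infinity, such as finite differences or softmax at vanishing temperature. The same holds for regression.

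**Theorem 3.2 (Regression Case).** *For every small architecture with output in $\mathbb R^4$, there are $C$ and $D$ such that, for all $\theta$ and $\varepsilon>0$,*
$$\mathbb P\big(|f_\theta(X)-\Pi_n(X)|\le\varepsilon\big)\le C\varepsilon^{1/D}.$$
*In particular, $\inf_\theta\mathbb E|f_\theta(X)-\Pi_n(X)|^2>0$.*

For the gates used in practice, the error can be made explicit. A *standard activation* is a continuous $\psi:\mathbb R\to\mathbb R$ such that both maps $v\mapsto\psi(\pm v)$, $v\ge0$, extend holomorphically, with at most linear growth, to $\{|v|<\frac12\}\cup\{|\arg v|<\frac\pi8\}$. Examples are ReLU, sigmoid, tanh, softplus, GELU, SiLU, $e^{-|v|}$ and $(1+|v|)^{-1/2}$. Fix a finite list of standard activations containing these.

A network is *$s$-standard* if it has at most $s$ gates, its coefficients are at most $2^s$ in absolute value, and every gate is one of the following: an activation from the list, a product of two arguments, or one coordinate of a softmax of at most $s$ arguments.

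**Theorem 3.3 (Explicit Error).** *Fix $\Delta$. For all large $n$, every $s$-standard network $f$ of depth $\Delta$ satisfies the following.*

1. *If $s\le n^{(\log n)^{c}}$ with $c=2^{-2\Delta-6}$, then $\mathbb P\big(|f(X)-\Pi_n(X)|\le n^{-\log n}\big)\le 1/n$.*
2. *For the same $s$, the error exceeds $n^{-\log n}$ on some sequence of rational tokens with $O(\log^2n)$ bits each.*
3. *For every fixed $a$ there is $b=b(a,\Delta)$ such that $s\le n^a$ implies $\mathbb P\big(|f(X)-\Pi_n(X)|\le n^{-b}\big)\le1/n$.*

Thus standard networks of constant depth and polynomial size cannot reach any error of the form $n^{-\omega(1)}$. By comparison, a balanced tree of $16(n-1)$ product gates computes $\Pi_n$ exactly at depth $\lceil\log n\rceil$.

**Intuition of Proofs.** Let each token depend on one auxiliary variable. By the chain rule, the derivative tensor of a gate is a short sum of tensor products, and at small depth this forces low rank. Commutators of rotations, on the other hand, multiply their infinitesimal angles. A product of rotations can therefore carry a full-rank polynomial in its Taylor expansion. Proposition 2.4 separates the two, and a random change of frame between consecutive tokens transfers the separation to uniform inputs.

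**Scope and Limitations.** The tokens are numbers, and the error is small. We do not resolve the problem over a fixed finite alphabet or at a fixed inverse-polynomial error. A superpolynomial bound in either setting would imply a new lower bound for threshold circuits; compare [VS20]. The constants in Theorems 3.1 and 3.2 depend on the architecture and are not explicit. All bounds are asymptotic and require very large $n$.

## 4 From Networks to Architectures: Transformers and State-Space Models

### 4.1 Sequence-Model Building Blocks

A layer has *width* $m$ if its residual dimension, total head dimension, total state dimension and MLP width are at most $m$. We allow the following blocks.

- **Attention.** Softmax or average-hard multi-head attention, with any mask or none. Score biases and position-dependent linear maps are allowed, which covers ALiBi and RoPE.
- **Token-wise blocks.** Positional vectors, residual connections, layer or RMS normalization, and plain or gated one-hidden-layer MLPs with definable activations.
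- **Diagonal state-space blocks.** Recurrences $h_t=e^{-\delta_t}h_{t-1}+b_t$ in each channel, with input-dependent $\delta_t\ge0$ and $b_t$, as in Mamba.

A *transformer* with $L$ layers has an affine embedding, a bounded number of these blocks per layer, and an affine readout.

**Proposition 4.1 (Transformers Are Shallow Networks).** *An $L$-layer transformer of width $m$ is a network of arity 2, depth $O(L)$ and size $O(Ln^3m)$ that satisfies Assumption 2.3. It is $O(Ln^3m)$-standard if it uses softmax and listed activations, and its weights, positional terms and reciprocal normalization stabilizers are at most $2^m$ in absolute value.*

### 4.2 How to Apply the Results

Say that an architecture *composes rotations* if the infimum in Theorem 3.1 or in Theorem 3.2 is zero.

**Corollary 4.2 (Superpolynomial Width).** *For fixed $L$ and large $n$, an $L$-layer transformer that composes rotations has width at least $n^{(\log n)^{c_L}}$, where $c_L=2^{-O(L)}$. Polynomial width requires $L=\Omega(\log\log\log n)$.*

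Communication bounds usually charge nothing for token-wise computation. Our method applies in that model too.

**Corollary 4.3 (Arbitrary Token-Wise Maps).** *Replace the MLPs by arbitrary definable maps $\mathbb R^m\to\mathbb R^m$, such as networks of any finite size and depth. For fixed $L$ and large $n$, composing rotations still requires $m\ge n^{c'_L}$, where $c'_L>0$.*

Some regularity is necessary here. With unrestricted maps, the tokens could interleave their digits into one real number, and constant width would suffice.

Transformers have also been observed to fall short of high precision on least squares [LGD+25]. This failure is unavoidable at constant depth, even for well-conditioned problems.

**Corollary 4.4 (In-Context Least Squares).** *Consider prompts with design matrix $A\in\mathbb R^{n\times n}$ and labels $b\in\mathbb R^n$, where $\|A-I\|\le\frac12$ and $|b|\le1$. The target is the least-squares prediction $e_1^\top A^{-1}b$. The worst-case error of a small architecture is bounded away from zero uniformly in $\theta$. For the networks of Theorem 3.3(1), it exceeds $n^{-\log n}$.*

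Finally, the lower bounds disappear for rotations of the plane.

**Proposition 4.5 (The Commutative Case Is Easy).** *A $\operatorname{poly}(n)$-standard network of depth two multiplies $n$ unit complex numbers with error at most $2^{-n}$. With unrestricted weights, the same architecture attains every positive error.*

## 5 Conclusion

We have separated constant-depth transformers from a four-dimensional linear recurrence by a superpolynomial gap in size. The separation needs no complexity conjecture, causal mask or bound on precision.

**The Practical Takeaway.** For accurate numerical state tracking and least squares, neither polynomial width nor a different definable activation can replace depth. Diagonal recurrent layers cannot replace it either.

### 5.1 Future Work

The depth needed at polynomial size lies between $\Omega(\log\log\log n)$ and $O(\log n)$. It also remains open whether Theorem 3.3 holds without the exponential bound on the weights.

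## A Additional Background

### A.1 O-Minimal Geometry

First-order constructions preserve definability. In particular, derivatives and sets of continuity or smoothness points are definable, also in families. We use two standard theorems [DM96, Section 4].

**(O1) Cell decomposition.** Given $M$ and finitely many definable sets and functions on $\mathbb R^p$, there is a finite partition into definable cells such that each set is a union of cells and each function is $C^M$ on each cell. Cells are locally closed $C^M$ submanifolds, and those that are not open are null. Over each cell of an induced partition of $\mathbb R^{p-1}$, the cells are graphs of continuous functions and the bands between them.

**(O2) Uniform finiteness.** In a definable family of subsets of $\mathbb R$, the number of connected components is bounded.

### A.2 Relative Rank

This subsection follows [LST21]. Given $n$, $\Delta$ and a power of two $R\ge2$, put
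$$D=(16R)^{2^{\Delta+2}},\qquad \kappa=\Big\lfloor\frac{\log n}{4\log D}\Big\rfloor,\qquad D_\ell=\frac{(16R)^{2^\ell}}{8R}.$$
Then $D_0=2$, $D_\ell=8RD_{\ell-1}^2$ and $D\ge D_{\Delta+2}$. Assume that $\kappa\ge4D^2$.

For $t=1,\dots,D$, set $w_t=\lfloor\kappa/\sqrt2\rfloor$ if $w_1+\dots+w_{t-1}\le0$, and $w_t=-\kappa$ otherwise. All prefix sums lie in $[-\kappa,\kappa]$. Block $t$ has one variable for each string in $\{0,1\}^{|w_t|}$, and it is a row block exactly when $w_t>0$.

For a tensor $T$ on the blocks in $S$, viewed as a matrix, define
$$\rho(T)=\frac{\operatorname{rank}T}{\sqrt{\#\text{rows}\cdot\#\text{columns}}}.$$
This quantity is subadditive, and it is multiplicative under tensor products. It satisfies $\rho(T)\le2^{-|w_S|/2}\le1$, where $w_S=\sum_{t\in S}w_t$. A full-rank tensor on all $D$ blocks has $\rho\ge2^{-\kappa/2}$.

**Lemma A.1.** *Let $\pi$ be a partition of $S$, where $|S|\ge D_\ell$ and $\ell\ge1$. Let $T=\bigotimes_{B\in\pi}T_B$. Then either $\rho(T)\le\rho(T_B)$ for a part with $|B|\ge D_{\ell-1}$, or $\rho(T)\le2^{-\kappa R}$.*

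*Proof.* If such a large part exists, use $\rho\le1$ on the other factors. Otherwise there are at least $|S|/D_{\ell-1}$ parts. For a part $B$ with $p$ row blocks and $q$ column blocks,
$$\Big|\frac p{\sqrt2}-q\Big|=\frac{|p^2-2q^2|}{\sqrt2\,(p+\sqrt2q)}\ge\frac1{2|B|},\qquad\text{so}\qquad |w_B|\ge\frac{\kappa}{2|B|}-|B|\ge\frac\kappa{4|B|}.$$
Hence each factor has $\rho\le2^{-\kappa/(8D_{\ell-1})}$, and $\rho(T)\le2^{-\kappa|S|/(8D_{\ell-1}^2)}\le2^{-\kappa R}$. ∎

## B Proofs

### B.1 Proof of the Key Insight

Let $Q$ be a cube of side $\beta$. A *step* $(\alpha,v)$ consists of an index $t\le D$, a choice $\alpha$ of one variable from each of the blocks $1,\dots,t-1$, and a variable $v$ from block $t$. There are at most $2\cdot2^{\kappa D}$ steps.

Call $h$ *$K$-tame* if it is $C^D$ near almost every point of $Q$ and, for every step, every $\eta>0$ and almost every line $\ell$ parallel to the $v$-axis,
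$$\int_{\ell\cap Q\cap\{|\partial^\alpha h|\le\eta\}}|\partial_v\partial^\alpha h|\,dv\le2K\eta. \tag{1}$$
Each interval on which $\partial^\alpha h$ is $C^1$ and monotone contributes at most $2\eta$ to this integral.

**Lemma B.1.** *Let $g$ be deficient, let $F$ be $C^D$ with $\sigma_{\min}(M_F)\ge\sigma$ on $Q$, and let $h=g-F$ be $K$-tame. For uniform $y\in Q$,*
$$\mathbb P(|h(y)|\le\varepsilon)\le4K\,2^{2\kappa D}\beta^{-1}(2\varepsilon/\sigma)^{1/D}.$$

*Proof.* Define $\Lambda$ by $\Lambda^D\varepsilon=\sigma2^{-\kappa D}/2$. The matrix $M_h(y)$ has at most $2^{\kappa D}$ entries. If all are at most $\Lambda^D\varepsilon$ in absolute value, then $\|M_h(y)\|<\sigma$, so $M_g=M_F+M_h$ has full rank at $y$. This happens only on a null set.

Therefore, for almost every $y$ with $|h(y)|\le\varepsilon$, some step satisfies
$$|\partial^\alpha h(y)|\le\Lambda^{t-1}\varepsilon\qquad\text{and}\qquad|\partial_v\partial^\alpha h(y)|>\Lambda^t\varepsilon.$$
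By (1), Markov's inequality and Fubini's theorem, each such event has probability at most $2K/(\beta\Lambda)$. Sum over the steps, and use $\Lambda^{-1}=2^\kappa(2\varepsilon/\sigma)^{1/D}$. ∎

*Proof of Proposition 2.4.* Put $h_\lambda=g_\lambda-F_\lambda$ and fix a step. On a line parallel to the $v$-axis, consider the points near which $h_\lambda$ is $C^D$. Split them into three sets by the sign of $\partial_v\partial^\alpha h_\lambda$. These sets form definable families indexed by $\lambda$ and the line. By (O2) they have boundedly many components, and $\partial^\alpha h_\lambda$ is monotone on each. Thus all $h_\lambda$ are $K$-tame with the same $K$, and Lemma B.1 applies. ∎

### B.2 Networks and Their Decision Boundaries Are Deficient

Put $\Gamma=(s+1)(rD)^{3D}$.

**Lemma B.2 (Choice of Parameters).** *For a small architecture, $R$ can be chosen so that*
$$\kappa\ge4D^2\qquad\text{and}\qquad\Gamma^{\Delta+2}\,2^{-\kappa R}\le2^{-\kappa}. \tag{2}$$
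*Under (S1), $D\le(\log n)^{1/4}$. Under (S2), $D$ depends only on $\Delta$ and $a$.*

*Proof.* For the second inequality it suffices that $(\Delta+2)\log\Gamma\le\kappa R/2$.

Under (S1), take the largest power of two $R$ with $D\le(\log n)^{1/4}$. Then $R\ge\lambda^2/32$ and $\kappa\ge\log n/(2\log\log n)\ge4D^2$. Also $\log\Gamma\le2\lambda\log n$. It remains to check that $\lambda\ge256(\Delta+2)\log\log n$. This holds for large $n$, because $\lambda\ge2^{\sqrt{\log\log n}/32}$.

Under (S2), fix $R$ with $R\ge16(\Delta+2)(a+5)\log D$. This is possible since $\log D=2^{\Delta+2}\log(16R)$. Set $c=1/D$. For large $n$ we have $\log\Gamma\le(a+5)\log n$ and $\kappa\ge\log n/(8\log D)\ge4D^2$, which gives the claim. ∎

For the rest of this subsection, fix $\theta$. Replace each input of the network by a smooth semi-algebraic function of a *single* variable, either a coordinate of $y$ or one extra variable $z$.

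For each gate function $\varphi$, fix a decomposition from (O1) with $M=2D$. Call a point *regular* if, in some neighbourhood of it, the argument vector of every gate stays in one cell. Applying (O1) to the preimages of these cells shows that almost every point is regular. A $C^{2D}$ function on a cell extends locally to the ambient space. Hence all gates are $C^{2D}$ near a regular point, and the chain rule applies there.

**Lemma B.3 (Networks).** *In a network with at most $s+1$ gates and arity at most $r$, let $g$ be an affine combination of inputs and gates of depth at most $\ell$. At every regular point, and for every $S$ with $|S|\ge D_\ell$,*
$$\rho(\partial_Sg)\le\Gamma^\ell\,2^{-\kappa R}.$$
*In particular, under (2), $g$ is deficient whenever $\ell\le\Delta$.*

*Proof.* An input depends on one variable, so its tensor $\partial_S$ vanishes when $|S|\ge2$. This proves the case $\ell=0$.

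For a gate $\varphi(a_1,\dots,a_r)$ of depth at most $\ell$, the chain rule gives
$$\partial_S\,\varphi(a)=\sum_{\pi}\ \sum_{j:\pi\to[r]}c_{\pi,j}\bigotimes_{B\in\pi}\partial_Ba_{j(B)}.$$
Here $\pi$ ranges over the partitions of $S$, and the scalars $c_{\pi,j}$ are derivatives of $\varphi$. There are at most $(rD)^D$ terms. By Lemma A.1 and induction, each has $\rho\le\Gamma^{\ell-1}2^{-\kappa R}$. Summing over the terms and over at most $s+1$ gates proves the bound.

Under (2) the bound is below $2^{-\kappa/2}$, which excludes full rank. ∎

The next proof approaches a boundary by nearby level sets, a device used for arithmetic circuits in [Bür04].

**Lemma B.4 (Decision Boundaries).** *Assume (2), and let $\chi=\mathbf 1[f_\theta>0]$. Let $\xi$ be definable on an open set $U$, and suppose that $\chi$ is discontinuous at $(y,\xi(y))$ for all $y\in U$. Then $\xi$ is deficient.*

*Proof.* Suppose not. Shrink $U$ to an open cube on which $\xi$ is $C^D$ and $\sigma_{\min}(M_\xi)\ge\sigma>0$. Let $H$ be the graph of $\xi$. Regard $\chi$ as one more gate, of depth at most $\Delta+1$.

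*Step 1: a gate that vanishes at the boundary.* Shrink $U$ so that each gate is continuous at all points of $H$ or at none. Let $\varphi(a)$ be the first gate of the second kind. Its argument vector $a$ is continuous at the points of $H$.

By (O1), after shrinking $U$ there is $\delta>0$ such that $a$ maps each of
$$H,\qquad H_+=\{\xi(y)<z<\xi(y)+\delta\},\qquad H_-=\{\xi(y)-\delta<z<\xi(y)\}$$
into a single cell of $\varphi$. Call these cells $C_0$, $C_+$ and $C_-$. They cannot all coincide, since $\varphi(a)$ would then be continuous at the points of $H$. By symmetry, assume that $C_+\ne C_0$.

Then $a(H)\subseteq Z:=\overline{C_+}\setminus C_+$. The set $Z$ is closed because $C_+$ is locally closed. Thus $u=\operatorname{dist}(a,Z)$ is positive on $H_+$ and tends to zero as $z\downarrow\xi(y)$. Replace $\varphi$ by the definable function $\operatorname{dist}(\cdot,Z)$, and discard the later gates. Now $u$ is a gate of depth at most $\Delta+1$.

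*Step 2: its level sets.* Shrink $U$ and $\delta$ again so that all points of $H_+$ are regular and $\partial_zu$ has constant sign there. This sign must be positive. After passing to a smaller cube, for all small $\eta>0$ the equation $u(y,z)=\eta$ has a unique solution $z=\xi_\eta(y)$ in $H_+$. The functions $\xi_\eta$ are $C^{2D}$, form a definable family, and converge pointwise to $\xi$ as $\eta\downarrow0$.

*Step 3: the level sets are deficient.* For nonempty $S$, differentiating $u(y,\xi_\eta(y))=\eta$ gives
$$0=\sum_{A\subseteq S}\ \sum_{\pi\text{ partition of }S\setminus A}\big(\partial_A\partial_z^{|\pi|}u\big)\otimes\bigotimes_{B\in\pi}\partial_B\xi_\eta .$$
The tensor $\partial_S\xi_\eta$ occurs once, with the nonzero coefficient $\partial_zu$. By induction on $|S|$, it lies in the span of the tensors
$$\bigotimes_{A\in\pi}\partial_A\partial_z^{j_A}u,$$
where $\pi$ is a partition of $S$ and $0\le j_A<D$. There are at most $D^{2D}$ of these.

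The tensor $\partial_A\partial_z^ju$ is a limit of finite differences, each involving $j+1$ values of $\partial_Au$. Rank cannot increase in a limit. For $|A|\ge D_{\Delta+1}$, Lemma B.3 therefore gives $\rho(\partial_A\partial_z^ju)\le D\,\Gamma^{\Delta+1}2^{-\kappa R}$. Lemma A.1 now yields
$$\rho(\partial_{[D]}\xi_\eta)\le D^{2D+1}\Gamma^{\Delta+1}2^{-\kappa R}\le\Gamma^{\Delta+2}2^{-\kappa R}\le2^{-\kappa}.$$

So each $\xi_\eta$ is deficient. Proposition 2.4 gives $\mathbb P(|\xi_\eta-\xi|\le\varepsilon)\le C\varepsilon^{1/D}$ for all small $\eta$. For fixed $\varepsilon$, the left side tends to 1 as $\eta\downarrow0$. This is a contradiction when $\varepsilon$ is small. ∎

### B.3 A Product of Rotations with Full Rank

We use the word polynomial of [LST21]. Choose one variable from each block. Concatenate the strings of the chosen row variables, and separately those of the column variables. Let $P$ be the sum of all monomials for which one concatenation is a prefix of the other.

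Up to transposition and reordering, $M_P$ consists of identity matrices placed side by side. Thus $\sigma_{\min}(M_P)\ge1$.

The prefix condition can be checked one block at a time by storing the unmatched suffix, which has at most $\kappa$ bits. The suffixes before and after block $t$ determine the string chosen in that block. Hence
$$P=Y_1Y_2\cdots Y_D\mathbf 1, \tag{3}$$
where $Y_1$ has one row, each $Y_t$ has at most $2^\kappa$ rows and columns, and each entry of $Y_t$ is zero or a variable of block $t$.

A *letter* is a unit quaternion of the form
$$q(v)=\frac{1+v\mathbf u}{1-v\mathbf u}=\frac{1-v^2+2v\mathbf u}{1+v^2},$$
where $v$ is a coordinate of $y$ and $\mathbf u\in\{\pm\mathbf i,\pm\mathbf j,\pm\mathbf k\}$. The inverse of a letter is a letter. Also $|q'|\le2$ and $|q''|\le4$.

Let $J$ be the ideal of power series generated by the products of two variables from the same block, including squares. The next lemma adapts the commutator construction of [BC92].

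**Lemma B.5.** *There is a product $W(y)$ of fewer than $n$ letters with*
$$W\equiv1+2^{2D-1}P\,\mathbf i\pmod J.$$
*Let $\beta$ be the largest power of two not exceeding $2^{-\kappa D-2}(2n)^{-D-1}$. Then $F=\langle W,\mathbf i\rangle$ satisfies $\sigma_{\min}(M_F)\ge\frac12$ on $Q=[0,\beta]^N$.*

*Proof.* A letter is congruent to $1+2v\mathbf u$. Suppose that every monomial of $A$ and $A'$ has exactly one variable from each block of a nonempty set $S$, and that $B$ has the same form for a disjoint nonempty set. Then $A^2$, $AA'$ and $B^2$ lie in $J$, so
$$(1+A\mathbf i)(1+A'\mathbf i)\equiv1+(A+A')\mathbf i,$$
$$(1+A\mathbf i)(1+B\mathbf j)(1+A\mathbf i)^{-1}(1+B\mathbf j)^{-1}\equiv1+2AB\,\mathbf k .$$
The same identities hold after a cyclic permutation of the units.

Split the product (3) into halves recursively. An entry $E$ of a product of $2^j$ consecutive matrices is a sum of at most $2^\kappa$ products of entries of its halves. By induction, for each unit $\mathbf u$ there is a word of at most $(4\cdot2^\kappa)^j$ letters congruent to $1+2^{2^{j+1}-1}E\,\mathbf u$. Summing the final entries gives $W$. Its length is at most
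$$2^{\kappa+(\kappa+2)\log D}\le2^{3\kappa\log D}\le n^{3/4}.$$

Elements of $J$ do not contribute to $M_F(0)$, so $\sigma_{\min}(M_F(0))\ge1$. By the product rule, the gradient of each entry of $M_F$ has $\ell^1$-norm at most $(2n)^{D+1}$. Each entry therefore changes by at most $2^{-\kappa D-2}$ on $Q$, and $\|M_F(y)-M_F(0)\|\le\frac14$. ∎

### B.4 Proofs of the Main Lower Bounds

Pad $W$ with factors equal to 1, so that $W=q_1\cdots q_n$ and $q_n=1$. Following [Kil88], let $g_0=1$, draw $g_1,\dots,g_n$ independently and uniformly from $\mathbb S^3$, and set
$$x_t=g_{t-1}^{-1}\,q_t(y)\,g_t. \tag{4}$$
For fixed $y$, the sequence $x$ has the law of $X$, and $\Pi_n(x)=W(y)g_n$. For fixed $g$, each token depends on at most one variable.

*Proof of Theorem 3.2.* The functions
$$G_{\theta,g}(y)=\langle f_\theta(x)g_n^{-1},\mathbf i\rangle$$
form a definable family, and each is deficient by Lemmas B.2 and B.3. Moreover, $|G_{\theta,g}(y)-F(y)|\le|f_\theta(x)-\Pi_n(x)|$. Apply Proposition 2.4 on the cube of Lemma B.5, and average over $g$. ∎

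*Proof of Theorem 3.1.* Use (4) for $t<n$, and take
$$x_n=g_{n-1}^{-1}\,\frac{z+\mathbf i+a\mathbf j+b\mathbf k}{\sqrt{1+z^2+a^2+b^2}},$$
with $(z,a,b)$ uniform on $[-1,1]^3$. For fixed $y$, the law of $x$ has density at most an absolute constant $C_0$ with respect to the law of $X$.

Write $W=W_0+W_1\mathbf i+W_2\mathbf j+W_3\mathbf k$. Where $W_0>0$, the label is $\mathbf 1[z>\zeta(y)]$, with
$$\zeta=\frac{W_1+aW_2+bW_3}{W_0}\equiv2^{2D-1}P\pmod J.$$
By compactness, there is a cube $Q'$ around $0$ on which $W_0>0$, $|\zeta|\le\frac12$ and $\sigma_{\min}(M_\zeta)\ge\frac12$, for all $a,b\in[-1,1]$.

Suppose that some $\theta$ has error below $\eta/(4C_0)$, where $0<\eta<\frac12$. Fix $g,a,b$ for which the error over uniform $(y,z)\in Q'\times[-1,1]$ is below $\eta/4$.

The definable map $z\mapsto\mathbf 1[f_\theta(x)>0]$ has finitely many discontinuities. Let $\xi(y)$ be the one nearest to $\zeta(y)$. Take the smaller one in a tie, and set $\xi(y)=0$ if there is none.

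If $|\xi(y)-\zeta(y)|>\eta$, the prediction is constant within distance $\eta$ of $\zeta(y)$. The conditional error given $y$ is then at least $\eta/2$. Hence $|\xi-\zeta|\le\eta$ on at least half of $Q'$.

Both $\xi$ and $\zeta$ belong to definable families indexed by $(\theta,g,a,b)$. By (O1) and Lemma B.4, $\xi$ is deficient. Proposition 2.4 gives $\frac12\le C\eta^{1/D}$, with $C$ independent of $\theta$. This bounds $\eta$ away from zero. ∎

For the explicit bound, we first replace the gates by piecewise polynomials. From here on, constants depend only on $\Delta$ and the list of activations.

**Lemma B.6.** *Let $f$ be $s$-standard of depth $\Delta$, with at most $s$ inputs, each in $[-2,2]$. There is a network $\tilde f$ of depth at most $2\Delta$ and size at most $2s^2$ with $|f-\tilde f|\le2^{-s}$. Its gates are binary products and univariate piecewise polynomials with $O(s)$ pieces of degree $O(s)$.*

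*Proof.* By induction on depth, all arguments and values of gates are at most $2^{O(s)}$. Every gate is $2^{O(s)}$-Lipschitz on this range; for activations, this follows from Cauchy's estimate. It therefore suffices to approximate each gate within $2^{-T}$ for arguments in $[-2^T,2^T]$, where $T$ is a large constant times $s$.

For an activation, cover each half of this range by $O(T)$ intervals $I$. Choose them so that the disc of radius $|I|$ about the midpoint of $I$ lies in the domain of holomorphy. Taylor polynomials of degree $O(T)$ then give the required accuracy.

A softmax coordinate equals $1/\sum_le^{a_l-a_1}$. Clipping each exponent to $[-2T,2T]$ changes it by at most $se^{-2T}$. Approximate the clipped exponential on unit intervals. Approximate the reciprocal on $O(T)$ geometrically growing intervals that cover $[\frac12,2se^{2T}]$. Degree $O(T)$ suffices in both cases. This uses two levels and at most $s+1$ gates. ∎

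*Proof of Theorem 3.3.* Increasing $s$ and $a$ if necessary, assume $s\ge4n^2$. The network $\tilde f$ satisfies (S1) in parts 1 and 2, and (S2) in part 3. Choose $D$ and $\kappa$ for it by Lemma B.2. Fix $g$, substitute (4), and put
$$h=\langle\tilde f(x)g_n^{-1},\mathbf i\rangle-F.$$

*The function $h$ is $K$-tame with $K=s^{O(1)}$.* On a line with variable $v$, every input has the form $p(v)/(1+v^2)$ with $\deg p\le3$. A *pattern* selects one piece of every gate, where breakpoints count as pieces. For a fixed pattern, every argument of a gate is a polynomial of degree at most $E=s^{O(1)}$ in the inputs. On the line it is therefore constant, or it meets each breakpoint at most $3E$ times.

Each of the $2\Delta$ levels thus splits every interval into $s^{O(1)}$ subintervals. Apart from their endpoints, the line consists of $s^{O(1)}$ intervals of constant pattern.

At a regular point the pattern is locally constant, so the derivatives of $h$ are those of the rational function given by that pattern. This function, and its derivatives in the other variables, have degree $O(E+n)$ in $v$. Each has $O(E+n)$ monotone pieces, which proves (1) with $K=s^{O(1)}$.

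*Parts 1 and 3.* Apply Lemmas B.1, B.3 and B.5, and use $2^\kappa\le n^{1/4}$. For large $n$,
$$\mathbb P_y(|h|\le2\varepsilon)\le s^{O(1)}\,n^{3D}\,\varepsilon^{1/D}. \tag{5}$$
For $\varepsilon\ge2^{-s}$, averaging over $g$ gives the same bound for $\mathbb P(|f(X)-\Pi_n(X)|\le\varepsilon)$.

In part 1, the prefactor is $n^{O((\log n)^{1/4})}$, whereas $\varepsilon^{1/D}\le n^{-(\log n)^{3/4}}$. In part 3, $D$ is constant, so a large constant $b$ suffices.

*Part 2.* Take all $g_t=1$, $\varepsilon=n^{-\log n}$ and $\gamma=2^{-\lceil\log^2n\rceil}$. For $y$ in the grid $\gamma\mathbb Z^N\cap[0,\beta)^N$, the tokens are rational with $O(\log^2n)$ bits. Suppose that $f$ has error at most $\varepsilon$ on all these sequences. Then $|h|\le2\varepsilon$ on the grid.

By the count above, the set $\{|h|\le2\varepsilon\}$ meets every axis-parallel line in $s^{O(1)}$ points and intervals. Pass from the grid to the uniform distribution on $Q$ one coordinate at a time. The probability of this set changes by at most $Ns^{O(1)}\gamma/\beta=o(1)$, since $N\le n$. It therefore tends to 1, contradicting (5). ∎

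### B.5 Proofs for Building Blocks and Architectures

*Proof of Proposition 4.1.* Linear maps, biases and residual connections are absorbed into affine combinations. The remaining blocks are built as follows.

- The scores use $O(n^2m)$ products, and so does the weighting of values.
- Softmax uses exponentials followed by quotients.
- Average-hard attention uses $O(n^3m)$ comparisons, then a test that no other score is larger, then a quotient.
- Normalization uses squares, the gate $(1+|v|)^{-1/2}$ with a rescaled argument, and products.
- An MLP uses activations and products.
- A state-space channel with $h_0=0$ equals $h_t=\sum_{j\le t}e^{-(\delta_{j+1}+\dots+\delta_t)}b_j$, which has depth two and size $O(n^2)$.

All these gates are definable; see also [KCS+26, Section 4]. For the last claim, keep each softmax coordinate as a single gate. Composing $O(L)$ linear maps gives coefficients of size $2^{O(L(m+\log n))}$. ∎

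*Proof of Corollaries 4.2 and 4.3.* By Proposition 4.1, width at most $n^{\lambda/2}$ gives (S1) whenever the depth $\Delta=O(L)$ is at most $\frac12\log\log\log n$. In this range $\lambda\to\infty$, which proves Corollary 4.2.

An arbitrary definable token-wise map consists of $m$ gates of arity $m$ per token. For fixed $L$ and $m\le n^{c(\Delta,5)}$, the architecture satisfies (S2) with $a=5$. ∎

*Proof of Corollary 4.4.* Place the matrices $Y_1,\dots,Y_D$ from (3) on the block superdiagonal of an $n\times n$ matrix $Y$, padded with zeros. This is possible because $(D+1)2^\kappa\le n$. Put $A=I-Y$, and let $b$ be $n^{-1/2}$ times the indicator of the columns of $Y_D$.

On $Q$ we have $\|Y\|\le2^\kappa\beta\le\frac12$, and
$$\sqrt n\,e_1^\top A^{-1}b=\sqrt n\,e_1^\top\sum_{j\ge0}Y^jb=P(y).$$
Each input is affine in one variable, and $\sigma_{\min}(M_P)\ge1$. Lemma B.3 and Proposition 2.4 give the first claim.

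Affine inputs also have the form $p(v)/(1+v^2)$ with $\deg p\le3$. Hence (5) holds for $h=\sqrt n\,\tilde f-P$. Taking $\varepsilon=n^{1/2-\log n}$ gives the second claim. ∎

*Proof of Proposition 4.5.* We use power sums and interpolation, as in [SW01]. Let $E$ and $\Lambda$ be the degree-$n$ Taylor polynomials of $e^z$ and $\ln(1+z)$. The product $z_1\cdots z_n$ is the coefficient of $\tau^n$ in $E\big(\sum_t\Lambda(\tau z_t)\big)$. This polynomial has degree at most $n^2$ in $\tau$, so the coefficient is a weighted average of its values at the $(n^2+1)$-th roots of unity.

It remains to compute $z^m$, for $m\le n$ and $|z|\le2n^2$, with one level of gates. With $\phi_l=\pi l/(m+1)$,
$$z^m=\frac{2^m}{m+1}\sum_{l=0}^me^{im\phi_l}\big(\operatorname{Re}(e^{-i\phi_l}z)\big)^m .$$
For real $|v|\le2n^2$ and $0<\eta\le1$, the function $\eta^{-m}(e^{\eta v}-1)^m$ differs from $v^m$ by at most $\eta\,2^{\operatorname{poly}(n)}$. It is a linear combination of the gates $e^{-|j\eta(v-2n^2)|}$ for $0\le j\le m$.

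The outer polynomial is $2^{\operatorname{poly}(n)}$-Lipschitz on this range. Hence $\eta=2^{-\operatorname{poly}(n)}$ gives error at most $2^{-n}$ with coefficients of size $2^{\operatorname{poly}(n)}$. Letting $\eta\to0$ gives every positive error. ∎
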